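# HOW FAST CAN A SIEVE FOR THE COVARIANCE OF A GAUSSIAN PROCESS GROW?

Claude

*Autonomous unpublished manuscript*

> The covariance of a zero-mean Gaussian process with a separable, infinite-dimensional reproducing kernel Hilbert space is to be estimated from $n$ replicates, within a class of equivalent laws. We study sieves on which a power $\Sigma^\alpha$ of the relative covariance operator varies in an $m$-dimensional linear family. For $1/2\le\alpha\le1$ and every such sieve, with probability at least $1-2^{-m}$, each local maximum of the likelihood has squared Hilbert–Schmidt error at least $c\min(1,m/n)$. Here $c>0$ depends only on bounds for the spectrum of the true operator. Thus $m=o(n)$ is necessary for consistency at even one covariance, as it also is for $\alpha=-1$. For $-1<\alpha\le-1/2$ there is no such limit. We construct nested, dense sieves whose dimension grows as fast as desired and whose unpenalized maximum likelihood estimator is strongly consistent at every covariance in the class.

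*AMS subject classifications.* Primary 62M09; secondary 60G15, 62H12.

*Key words and phrases.* Anticoncentration, benign overfitting, consistency, linear covariance model, maximum likelihood, sieve.

## 1. Introduction

The covariances of a class of equivalent zero-mean Gaussian measures correspond to operators $\Sigma=I+A$, with $A$ Hilbert–Schmidt. Beder (1988) showed that the likelihood is unbounded when the underlying space is infinite-dimensional, and proposed a sieve. His assumption (C) is that $A$ is diagonal in a known basis, and his sieve leaves the first $m$ diagonal entries free. Consistency in the Hilbert–Schmidt norm then requires $m=o(n)$, and this rate can be attained [see also Antoniadis and Beder (1989)].

The same rate occurs in McKeague (1986) and Beder (1987). In his Remark 5.1, Beder (1988) suggests that it is the optimal rate in general when a sieve consists of $m$-dimensional subspaces of a Hilbert space. We ask whether any linear sieve for the covariance can grow faster.

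To dispense with (C) one needs nondiagonal subspaces, and one must then decide which function of $\Sigma$ is to be linear. Natural candidates are the covariance $\Sigma$, the precision $\Sigma^{-1}$, the coloring filter $\Sigma^{1/2}$ and the whitening filter $\Sigma^{-1/2}$. On diagonal subspaces they all give Beder's sieve. We will show that $m=o(n)$ is necessary for every sieve of the first three kinds (Section 3). A suitable sieve of the fourth kind can grow arbitrarily fast and remain consistent, with no need for (C) (Section 4).

Linear covariance models go back to Anderson (1973). Zwiernik, Uhler and Richards (2017) study their likelihood when $n$ exceeds a multiple of the order of the matrix. Fan, Lan, Zou and Tsai (2022) allow a diverging number of parameters. Zwiernik (2023) treats linear restrictions on general transforms of $\Sigma$, including powers, and obtains errors of order $\sqrt{m/n}$ for a convex alternative to maximum likelihood. These are sufficient conditions for good behavior. A necessary condition does not follow from minimax bounds, since the true covariance stays fixed while the sieve grows. Nor can it follow from Fisher information alone: at $\Sigma=I$ the information is the same, up to scale, for all four kinds of sieve.

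Our lower bound uses a device of Kane (2012), Section 2.4. He proves anticoncentration for a fixed system of Gaussian polynomials by restricting it to a sphere spanned by independent copies of the data and applying Bézout's theorem. We combine this with the area formula, as in the Kac–Rice approach to local minima of an empirical risk [e.g., Asgari, Montanari and Saeed (2025)]. The additional ingredient is that the Hessian in the parameter is controlled by the Jacobian of the score in the data. Our construction draws on an idea from benign overfitting in regression: many irrelevant regressors can interpolate with very small coefficients [Bartlett, Long, Lugosi and Tsigler (2020)].

NOTATION AND DEFINITIONS. The operator norm is $\|\cdot\|$, and the Hilbert–Schmidt norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The symmetric Hilbert–Schmidt operators on $l^2$ form the space $\mathrm{Sym}$. Inequalities between operators are inequalities of quadratic forms. The unit sphere of $\mathbb R^{m+1}$ is $\mathbb S^m$. The positive constants $c$ and $C$ may change from line to line.

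## 2. The model and its linear sieves

Let the process $\{X_t,\ t\in T\}$ be zero-mean Gaussian under $P$. We assume that its reproducing kernel Hilbert space $\mathscr H$ has a countably infinite orthonormal basis $\{g_k\}$. Let $\{U_k\}$ be the corresponding random variables, which are i.i.d. standard normal under $P$. By the Gaussian dichotomy theorem [Neveu (1968)], the zero-mean Gaussian laws $Q$ equivalent to $P$ are those under which $\{U_k\}$ has its covariance matrix in

$$\mathscr C=\{\Sigma:\ \Sigma-I\in\mathrm{Sym},\ \Sigma\text{ positive and invertible}\}.$$

The covariance function is then $R_Q=\sum\Sigma_{jk}\,g_j\otimes g_k$, and $\|\Sigma-\Sigma'\|_2$ is the distance in $\mathscr H^{2\odot}$ used by Beder (1988), Section 6. We write $\Sigma_*$ for the true covariance and put

$$\mathscr C_\kappa=\{\Sigma\in\mathscr C:\ \kappa^{-1}I\le\Sigma\le\kappa I\}.$$

Every member of $\mathscr C$ lies in some $\mathscr C_\kappa$. If $f$ has Lipschitz constant $b$ on an interval containing the spectra of $\Sigma,\Sigma'\in\mathscr C$, then

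$$\|f(\Sigma)-f(\Sigma')\|_2\le b\,\|\Sigma-\Sigma'\|_2.\tag{2.1}$$

This is seen by computing matrix entries between an eigenbasis of $\Sigma$ and an eigenbasis of $\Sigma'$.

The sample is the array $X$ whose $n$ columns $x_1,\dots,x_n$ are replicates of $\{U_k\}$. Put $S=XX^{\mathsf T}/n$, entry by entry. For $B\in\mathrm{Sym}$, the array $BX$ is a.s. square summable, and

$$q(B)=\sum_{j,k}B_{jk}(S_{jk}-\delta_{jk})$$

exists as a mean-square limit. It has mean $\langle B,\Sigma_*-I\rangle$ and variance $(2/n)\operatorname{tr}[(B\Sigma_*)^2]$. The log-likelihood, multiplied by $-2/n$, is

$$\ell=\operatorname{tr}(\log\Sigma+\Sigma^{-1}-I)+q(\Sigma^{-1}-I).\tag{2.2}$$

DEFINITION 2.1. For $\alpha\ne0$ and a subspace $L\subset\mathrm{Sym}$ of finite dimension $m\ge1$, let

$$\mathscr S_\alpha(L)=\{\Sigma\in\mathscr C:\ \Sigma^\alpha-I\in L\}.$$

We parametrize this set by $\Sigma_\theta=(I+\theta)^{1/\alpha}$, where $\theta$ ranges over the open convex set $\Theta=\{\theta\in L:I+\theta\in\mathscr C\}$. Coordinates and volume in $L$ refer to an orthonormal basis $A_1,\dots,A_m$.

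Define the analytic function $\varphi$ on $(-1,\infty)$ by $(1+x)^{-1/\alpha}=1-x/\alpha+x^2\varphi(x)$. Then (2.2) becomes

$$\ell(\theta)=\alpha^{-1}\operatorname{tr}\bigl(\log(I+\theta)-\theta\bigr)-\alpha^{-1}q(\theta)+n^{-1}\langle\theta X,\varphi(\theta)\theta X\rangle.\tag{2.3}$$

We fix versions of $q(A_i)$ and $A_iX$ and extend them linearly to $L$. This makes (2.3) smooth in $\theta$, and we always use this version.

## 3. A lower bound for every subspace

Constants in this section depend only on $\kappa$. The true covariance need not belong to the sieve, and no relation between $m$ and $n$ is assumed.

THEOREM 3.1. *Let $1/2\le\alpha\le1$ and $\Sigma_*\in\mathscr C_\kappa$. Let $D\subset\Theta$ be compact, with $\Sigma_\theta\in\mathscr C_\kappa$ for all $\theta\in D$. Then the probability that the likelihood on $\mathscr S_\alpha(L)$ has a local maximum at some $\theta\in D$ is at most*

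$$[C(n+m)]^{m/2}\operatorname{vol}(D).$$

The proof needs two lemmas. Put $K_\theta=\Sigma_\theta^{-1}$ and $B_i(\theta)=\partial K_\theta/\partial\theta_i$. By (2.1), $\|B_i(\theta)\|_2\le C$ on $D$. Let $G(\theta)$ be the $m\times m$ Gram matrix

$$G_{ij}(\theta)=\langle B_i(\theta)X,\ B_j(\theta)X\rangle.$$

Differentiating $K_\theta=I-\theta/\alpha+\theta\varphi(\theta)\theta$ expresses $B_i(\theta)X$ in terms of $A_1X,\dots,A_mX$. This gives versions that are continuous in $\theta$.

LEMMA 3.1. *Under the assumptions of Theorem 3.1, almost surely, every local minimum $\theta\in D$ of $\ell$ satisfies*

$$\det G(\theta)>0,\qquad 0\le\det\nabla^2\ell(\theta)\le(2\kappa/n)^m\det G(\theta).$$

PROOF. Fix $\theta\in D$ and $A=\sum v_iA_i\ne0$, and let primes denote derivatives in the direction $A$. The function $x^{1/\alpha}$ is operator convex because $1\le1/\alpha\le2$ [Bhatia (1997), Chapter V]. Hence $\Sigma''\ge0$, and

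$$K''=2K'\Sigma K'-K\Sigma''K\le2\kappa(K')^2.$$

All the terms here are of trace class. From (2.3),

$$\begin{aligned}
v^{\mathsf T}\nabla^2\ell\,v&=-\alpha^{-1}\operatorname{tr}\bigl[((I+\theta)^{-1}A)^2\bigr]+n^{-1}\sum_{l=1}^n x_l^{\mathsf T}K''x_l\\
&\le-\alpha^{-1}\operatorname{tr}\bigl[((I+\theta)^{-1}A)^2\bigr]+(2\kappa/n)\,v^{\mathsf T}Gv .
\end{aligned}$$

The resulting inequality holds a.s. for each $(\theta,v)$, and so by continuity for all of them at once. The trace is strictly positive. At a local minimum we therefore have $0\le\nabla^2\ell<(2\kappa/n)G$, which gives both assertions. □

Now let $X^0,\dots,X^m$ be independent copies of the whole sample, and put

$$X(u)=\sum_{j=0}^m u_jX^j,\qquad u\in\mathbb S^m.$$

For each $u$, the array $X(u)$ has the law of $X$. Write $\ell(\theta,u)$ and $G(\theta,u)$ for the quantities computed from it. In (2.3), $\theta X(u)$ is linear in $u$, and $q(\theta)$ becomes

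$$\sum_{j,k}u_ju_k\sum_{a,b}\theta_{ab}\bigl(n^{-1}X^j(X^k)^{\mathsf T}-\delta_{jk}I\bigr)_{ab},$$

with the inner sums taken in mean square. Thus $F(\theta,u)=\nabla_\theta\ell(\theta,u)$ has a jointly smooth version whose components are polynomials of degree at most 2 in $u$.

Let $\mathcal J(\theta,u)$ be the absolute Jacobian of $F(\theta,\cdot):\mathbb S^m\to\mathbb R^m$, and let $\bar G=m^{-1}\operatorname{tr}G$.

LEMMA 3.2. *Under the assumptions of Theorem 3.1, the following hold.*

(i) *Fix $u$. For almost every value of $X(u)$ and every $\theta\in D$, the event*

$$\mathcal J(\theta,u)\ge(cm/n^2)^{m/2}\bigl(\det G(\theta,u)\bigr)^{1/2}$$

*has conditional probability at least $1/2$ given $X(u)$.*

(ii) *For each $\theta\in D$,*

$$E\sup_{u\in\mathbb S^m}\bar G(\theta,u)^{m/2}\le[C(n+m)]^{m/2}.$$

PROOF. (i) Let $w_1,\dots,w_m$ be an orthonormal basis of $u^\perp$. The arrays $X(u),X(w_1),\dots,X(w_m)$ are independent copies of $X$. The derivative of $F_i$ in the direction $w_k$ is

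$$\frac2n\sum_{l=1}^n x_l(w_k)^{\mathsf T}B_i(\theta)\,x_l(u).$$

Given $X(u)$, the columns of this $m\times m$ matrix are therefore i.i.d. centered normal vectors, with covariance matrix

$$\frac4{n^2}\Bigl(\langle B_iX(u),\Sigma_*B_jX(u)\rangle\Bigr)_{i,j}\ \ge\ \frac4{\kappa n^2}\,G(\theta,u).$$

This description of the conditional law holds a.s. on a countable dense set of $\theta$. It extends to all $\theta$, since both the matrix and the stated covariance are continuous in $\theta$.

It remains to consider an $m\times m$ standard normal matrix $Z$. Its squared determinant is distributed as a product of independent $\chi^2(k)$ variables, $k=1,\dots,m$. Since $E[\chi^2(k)^{-1/4}]\le Ck^{-1/4}$, we have $E|\det Z|^{-1/2}\le C^m(m!)^{-1/4}$. By Markov's inequality, $|\det Z|\ge(cm)^{m/2}$ with probability at least $1/2$.

(ii) For fixed $u$, the variable $\bar G$ is a sum of independent $\chi^2(n)$ variables with nonnegative weights. The total weight is $m^{-1}\sum_i\operatorname{tr}(B_i\Sigma_*B_i)\le C$. Jensen's inequality gives

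$$E\bar G^m\le C^m\,n(n+2)\cdots(n+2m-2),$$

and so $E\bar G^{m/2}\le[C(n+m)]^{m/2}$. As a function of $u$, $\bar G^{1/2}$ is a seminorm. Its supremum on $\mathbb S^m$ is thus at most twice its maximum on a $1/2$-net, which can be chosen with at most $5^{m+1}$ points. Summing over the net proves (ii). □

PROOF OF THEOREM 3.1. Let $\pi$ be the probability to be bounded. Call $(\theta,u)\in D\times\mathbb S^m$ *good* if

$$F(\theta,u)=0,\qquad\mathcal J(\theta,u)>0,\qquad
\frac{|\det\nabla_\theta^2\ell(\theta,u)|}{\mathcal J(\theta,u)}\le\Bigl(\frac{C_1\bar G(\theta,u)}{m}\Bigr)^{m/2}.\tag{3.1}$$

Here $C_1=4\kappa^2/c$, with $c$ from Lemma 3.2(i). Let $\mathscr U$ be the set of $u$ that occur in a good pair. The good pairs form a countable union of compact sets defined by continuous random fields, so the events below are measurable.

Fix $u$. With probability $\pi$, the function $\ell(\cdot,u)$ has a local minimum in $D$. Condition on such a value of $X(u)$, and choose one local minimum $\theta$. By Lemmas 3.1 and 3.2(i) and the inequality $\det G\le\bar G^m$, the pair $(\theta,u)$ is good with conditional probability at least $1/2$. Integrating over $u$ gives

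$$\tfrac12\,\pi\operatorname{area}(\mathbb S^m)\le E\operatorname{area}(\mathscr U).\tag{3.2}$$

Next fix $X^0,\dots,X^m$. By the implicit function theorem, the set $\{F=0,\ \mathcal J>0\}$ is locally a graph $u=u(\theta)$, with absolute Jacobian $|\det\nabla_\theta^2\ell|/\mathcal J$. Partition the good pairs into countably many Borel pieces of such graphs, and apply the area formula to each piece. We obtain

$$\operatorname{area}(\mathscr U)\le\int_D\ \sum_{u:\,(\theta,u)\text{ good}}\frac{|\det\nabla^2_\theta\ell(\theta,u)|}{\mathcal J(\theta,u)}\,d\theta.\tag{3.3}$$

For fixed $\theta$, each $u$ in this sum is a nonsingular solution of

$$F(\theta,u)=0,\qquad|u|^2=1.$$

These are $m+1$ equations of degree at most 2 in $m+1$ unknowns. By Bézout's theorem they have at most $2^{m+1}$ nonsingular solutions. Hence (3.1), (3.3) and Lemma 3.2(ii) give

$$E\operatorname{area}(\mathscr U)\le[C(n+m)/m]^{m/2}\operatorname{vol}(D).$$

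Finally, $\mathbb S^m$ projects onto the unit ball of $\mathbb R^m$, so its area is at least $m^{-m/2}$. The theorem follows from (3.2). □

COROLLARY 3.1. *Let $1/2\le\alpha\le1$ and $\Sigma_*\in\mathscr C_\kappa$. With probability at least $1-2^{-m}$, every local maximum $\hat\Sigma$ of the likelihood on $\mathscr S_\alpha(L)$ satisfies*

$$\|\hat\Sigma-\Sigma_*\|_2^2\ge c\min(1,m/n).$$

PROOF. Let $\delta\le1/(2\kappa)$ and $D=\{\theta\in\Theta:\|\Sigma_\theta-\Sigma_*\|_2\le\delta\}$. This set is compact, and $\Sigma_\theta\in\mathscr C_{2\kappa}$ on it. By (2.1) its diameter is at most $C\delta$, so its volume is at most $(C\delta^2/m)^{m/2}$. By Theorem 3.1, it contains a local maximum with probability at most

$$[C\delta^2(1+n/m)]^{m/2}.$$

Take $\delta^2=c\min(1,m/n)$ with $c$ small. □

The order is exact for $m\le n$, since the diagonal sieve has mean squared error $2m/n$ at $\Sigma_*=I$.

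Sieves linear in the precision are exponential families, and for them an elementary argument suffices.

LEMMA 3.3. *Let $\alpha=-1$ and $\Sigma_*\in\mathscr C_\kappa$. With probability at least $1/60$, every local maximum satisfies $\|\hat\Sigma-\Sigma_*\|_2^2\ge m/(\kappa^2n)$.*

PROOF. The likelihood equations are $\langle A_i,\hat\Sigma-\Sigma_*\rangle=\xi_i$, where $\xi_i=q(A_i)-Eq(A_i)$. The squared error is therefore at least $\Xi=\sum\xi_i^2$, and $E\Xi\ge2m/(\kappa^2n)$. A centered Gaussian quadratic form satisfies $E\xi^4\le15(E\xi^2)^2$. Minkowski's inequality then gives $E\Xi^2\le15(E\Xi)^2$. By the Paley–Zygmund inequality, $\Xi\ge E\Xi/2$ with probability at least $1/60$. □

Together these results settle the growth question for the following powers.

COROLLARY 3.2. *Let $\alpha=-1$ or $1/2\le\alpha\le1$, and let $L_n$ be any subspaces of finite dimensions $m_n$. Suppose that for one $\Sigma_*\in\mathscr C$, estimators $\hat\Sigma_n$ are local maxima of the likelihood on $\mathscr S_\alpha(L_n)$ with probability tending to 1, and $\|\hat\Sigma_n-\Sigma_*\|_2\to0$ in probability. Then $m_n=o(n)$.*

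## 4. Consistent sieves of arbitrarily fast growth

We begin with the simplest case in which the conclusion of Corollary 3.2 fails.

EXAMPLE 4.1. Let $\Sigma_*=I$, and let $L$ consist of the matrices

$$\theta=\begin{pmatrix}0&v^{\mathsf T}\\ v&0\end{pmatrix},\qquad v\in\mathbb R^m.$$

Write $y^{\mathsf T}$ for the first row of $X/\sqrt n$, and $Y$ for the next $m$ rows. For $\alpha=-1/2$,

$$\ell=-2\log(1-|v|^2)+|y|^2|v|^2+|Y^{\mathsf T}v+2y|^2-4|y|^2.$$

This is a regression of $-2y$ on $m$ regressors, with a penalty supplied by the likelihood itself. If $n\to\infty$ and $m/n\to\infty$, the interpolant $v^\circ=-2Y(Y^{\mathsf T}Y)^{-1}y$ has $|v^\circ|^2=O_P(n/m)$. The penalty increases with $|v|$, so the minimizer has $|\hat v|\le|v^\circ|$. The squared error is thus $O_P(n/m)$.

The example concerns one covariance, and its subspaces are not dense. Moreover, a nested sieve cannot discard a block of parameters once $n$ catches up with its size. We overcome these difficulties with a chain of blocks, in which each new block neutralizes the previous one.

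Measure the truncation error of the true covariance by

$$\tau(k)^2=\sum_{\max(i,j)>k}(\Sigma_*-I)_{ij}^2.$$

For every $\Sigma_*\in\mathscr C$, this tends to 0 as $k\to\infty$.

THEOREM 4.1. *Let $-1<\alpha\le-1/2$, and let $\{M_n\}$ be any sequence of integers. Let $\{k_n\}$ be nondecreasing positive integers with $k_n\to\infty$ and $k_n=o(\sqrt n)$. There are subspaces $L_1\subset L_2\subset\cdots$ with the following properties.*

(a) *Each $L_n$ is spanned by finitely many of the coordinate matrices $e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, and every such matrix belongs to some $L_n$.*

(b) $\dim L_n\ge M_n$ *for all $n$.*

(c) *For every $\Sigma_*\in\mathscr C$, almost surely, the likelihood based on $n$ replicates has a unique maximizer $\hat\Sigma_n$ on $\mathscr S_\alpha(L_n)$ for all large $n$, and*

$$\|\hat\Sigma_n-\Sigma_*\|_2^2=O\Bigl(\frac{k_n(k_n+\log n)}{n}+\tau(k_n)^2\Bigr).\tag{4.1}$$

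*In particular, $\hat\Sigma_n$ is strongly consistent on all of $\mathscr C$.*

These sets form a sieve in the sense of Beder (1988), Definition 4.1. They are nested, and their union is dense by (a) and (2.1). Each involves finitely many $U_k$, so $\ell$ a.s. has compact sublevel sets on it once the sample size exceeds their number.

We will exhibit a point at which the gradient is small, and then apply a standard convexity argument.

LEMMA 4.1. *On positive definite matrices of a fixed finite order, let $\ell(\Gamma)=-p\log\det\Gamma+\psi(\Gamma)$, where $p\ge1$ and $\psi$ is convex and differentiable. Let $\Gamma^\circ$ be positive definite with $\|\Gamma^\circ\|\le\lambda$. Let $\gamma$ be the norm of the projection of $\nabla\ell(\Gamma^\circ)$ on a subspace $L$. If $\lambda\gamma\le1/8$, then $\ell$ has a unique minimizer $\hat\Gamma$ among the positive definite members of $\Gamma^\circ+L$, and*

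$$\|\hat\Gamma-\Gamma^\circ\|_2\le4\lambda^2\gamma.$$

PROOF. Since $\ell$ is strictly convex, we may assume $\gamma>0$. For $B\in L$, let $\mu_i$ be the eigenvalues of $(\Gamma^\circ)^{-1/2}B(\Gamma^\circ)^{-1/2}$. Consider the ellipsoid $\sum\mu_i^2\le r^2$, where $r=4\lambda\gamma\le1/2$. On it, $\Gamma^\circ+B$ is positive definite and $\|B\|_2\le\lambda r$. On its boundary,

$$\ell(\Gamma^\circ+B)-\ell(\Gamma^\circ)\ge-\gamma\lambda r+p\sum_i\bigl(\mu_i-\log(1+\mu_i)\bigr)\ge-\frac{r^2}4+\frac{r^2}3>0.$$

So $\ell$ has a local minimum in the interior. By strict convexity it is the unique global minimum. □

PROOF OF THEOREM 4.1.

*Step 1: the subspaces.* Start with $n_1=1$ and $d_1=d_2=1$. Given $n_j$ and $d_1,\dots,d_{j+1}$, choose $n_{j+1}>n_j$ so that $d_1+\cdots+d_{j+1}\le k_{n_{j+1}}$. Then choose $d_{j+2}$ so that

$$d_{j+2}\ge\max\bigl(M_n,\ n^2d_{j+1}^4\bigr)\quad\text{for all }n<n_{j+1}.$$

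Having fixed both sequences, choose disjoint sets $J_j$ of positive integers with $|J_j|=d_j$ and $\min J_j>k_{n_{j+1}}$. For $n_j\le n<n_{j+1}$, put

$$E_0=\{1,\dots,k_n\}\cup J_1\cup\cdots\cup J_{j-1},\qquad E_1=J_j,\quad E_2=J_{j+1},\quad E_3=J_{j+2}.$$

These four sets are disjoint. Writing $h=|E_2|$ and $N=|E_3|$, we have

$$|E_0|+|E_1|\le2k_n,\qquad|E_1|\le h,\qquad N\ge n^2h^4.\tag{4.2}$$

Let $L_n$ consist of the symmetric matrices supported on $E_0\cup E_1\cup E_2\cup E_3$ with block pattern

$$\begin{pmatrix}*&*&0&0\\ *&*&*&0\\ 0&*&0&*\\ 0&0&*&0\end{pmatrix}.$$

When $j$ increases by one, the old $(1,2)$ block is absorbed into the unrestricted upper left corner, and the old $(2,3)$ block becomes the new $(1,2)$ block. Hence the subspaces are nested. Property (a) holds because $k_n\to\infty$, and (b) because $N\ge M_n$.

*Step 2: the data.* From now on, constants may depend on $\alpha$ and $\Sigma_*$. Let $Y_a$ consist of the rows of $X/\sqrt n$ indexed by $E_a$, so that $S_{ab}=Y_aY_b^{\mathsf T}$. Put

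$$\eta=\bigl(k_n(k_n+\log n)/n\bigr)^{1/2},\qquad\varepsilon=(hn/N)^{1/2}\le h^{-3/2}n^{-1/2}.$$

Both tend to 0.

For $a\ge b$, the singular values of an $a\times b$ standard normal matrix all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. We apply this with $t=2\sqrt{\log n}$, after whitening the relevant rows. By (4.2) and the Borel–Cantelli lemma, the following hold a.s. for all large $n$:

(i) $\|Y_1\|+\|Y_2\|\le C\sqrt h$;

(ii) the $n$ singular values of $Y_3$ lie between $c\sqrt h/\varepsilon$ and $C\sqrt h/\varepsilon$;

(iii) the restriction of $S-\Sigma_*$ to $E_0\cup E_1$ has Hilbert–Schmidt norm at most $C\eta$.

We assume (i)–(iii) and take $n$ large. In particular, the spectrum of $S_{00}$ lies in a fixed compact subinterval of $(0,\infty)$.

*Step 3: an almost stationary point.* Put $p=-1/\alpha\in(1,2]$ and $\Gamma=\Sigma^\alpha$. On the coordinates in use,

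$$\ell(\Gamma)=-p\log\det\Gamma+\operatorname{tr}\bigl((\Gamma^p-I)S\bigr).$$

The second term is convex, because $f(x)=x^p$ is operator convex. The gradient is

$$\nabla\ell(\Gamma)=-p\Gamma^{-1}+Df(\Gamma)[S].$$

In an eigenbasis of $\Gamma$, the derivative $Df(\Gamma)$ multiplies each entry by a divided difference of $f$ at the two corresponding eigenvalues [Bhatia (1997), Chapter V].

Let $c_r=\binom pr$, so that $|c_r|\le2$. Since $p>1$, we may define

$$z=-c_1/c_2=-2/(p-1),\qquad W=zY_2(Y_3^{\mathsf T}Y_3)^{-1}Y_3^{\mathsf T}.$$

Then $WY_3=zY_2$ and $\|W\|\le C\varepsilon$. Let $V$ be the symmetric matrix on $E_1\cup E_2\cup E_3$ whose only nonzero blocks are $V_{23}=W$ and $V_{32}=W^{\mathsf T}$. Our trial point is

$$\Gamma^\circ=S_{00}^{-1/p}\oplus(I+V)\in I+L_n.$$

We bound the five blocks of $\nabla\ell(\Gamma^\circ)$ that are free in $L_n$.

The matrix $\Gamma^\circ$ is block diagonal with respect to $E_0$, $E_1$ and $E_2\cup E_3$. Hence the $(0,0)$ block of the gradient is zero, the $(0,1)$ block has norm at most $C\|S_{01}\|_2$, and the $(1,1)$ block is $p(S_{11}-I)$. Since $E_1$ does not meet $\{1,\dots,k_n\}$, property (iii) bounds the Hilbert–Schmidt norms of these blocks by $C(\eta+\tau(k_n))$.

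For the other two blocks, let $Z_0$ be the matrix obtained by stacking $Y_1,Y_2,Y_3$, and let $Z_r=V^rZ_0$. The binomial series gives

$$Df(I+V)[Z_0Z_0^{\mathsf T}]=\sum_{r,s\ge0}c_{r+s+1}Z_rZ_s^{\mathsf T}.\tag{4.3}$$

The blocks of $Z_r$ satisfy, for $r\ge0$,

$$Z_{r+1}^{(1)}=0,\qquad Z_{2r}^{(2)}=(WW^{\mathsf T})^rY_2,\qquad Z_{2r+1}^{(2)}=z(WW^{\mathsf T})^rY_2,\qquad Z_{r+1}^{(3)}=W^{\mathsf T}Z_r^{(2)}.$$

In particular, $\sum_r\|Z_r^{(2)}\|\le C\sqrt h$. Put

$$\Delta=\sum_{r\ge0}c_{r+1}Z_r^{(2)}.$$

The first two terms add up to $(c_1+c_2z)Y_2=0$, so that

$$\|\Delta\|\le C\varepsilon^2\sqrt h.\tag{4.4}$$

This single cancellation controls both remaining blocks. The $(1,2)$ block of (4.3) is $Y_1\Delta^{\mathsf T}$, and the $(2,3)$ block is

$$\Delta Y_3^{\mathsf T}+\sum_{r\ge0,\ s\ge1}c_{r+s+1}Z_r^{(2)}\bigl(Z_{s-1}^{(2)}\bigr)^{\mathsf T}W.$$

By (i), (ii) and (4.4), both have operator norm at most $C\varepsilon h$. The $(1,2)$ block of $(\Gamma^\circ)^{-1}$ is zero, and its $(2,3)$ block has operator norm at most $C\varepsilon$. All these blocks have rank at most $h$. Their Hilbert–Schmidt norms are therefore at most

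$$C\varepsilon h^{3/2}\le Cn^{-1/2}\le C\eta.$$

We conclude that the projection of $\nabla\ell(\Gamma^\circ)$ on $L_n$ has norm $\gamma\le C(\eta+\tau(k_n))$.

*Step 4: the maximizer.* The spectrum of $\Gamma^\circ$ stays in a compact subinterval of $(0,\infty)$, and $\gamma\to0$. For large $n$, Lemma 4.1 gives a unique global minimizer $\hat\Gamma$ of $\ell$, with $\|\hat\Gamma-\Gamma^\circ\|_2\le C\gamma$.

Let $\Sigma^\circ=S_{00}\oplus(I+V)^{-p}$, extended by the identity on the unused coordinates. By (2.1), $\|\hat\Sigma_n-\Sigma^\circ\|_2\le C\gamma$. By (iii) and (2.1),

$$\|\Sigma^\circ-\Sigma_*\|_2\le C\eta+\tau(k_n)+C\|V\|_2.$$

Since $\|V\|_2\le C\varepsilon\sqrt h\le C\eta$, this proves (4.1). □

REMARK 4.1. The same matrix inequality gives the bound (4.1) for the ordinary sample covariance of $U_1,\dots,U_{k_n}$, extended by the identity. That estimator has only $k_n(k_n+1)/2=o(n)$ parameters. The additional parameters of $L_n$ are all fitted by maximum likelihood, yet they change the bound by at most a constant factor.

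## 5. Interpreting the two results

The cancellation (4.4) requires only that $c_2\ne0$, that is, $\alpha\ne-1$. One might therefore expect consistent solutions of the likelihood equations with $m\gg n$ even when $\alpha=1$. Such solutions do exist, so the restriction to local maxima in Section 3 is essential.

EXAMPLE 5.1. Take the setting of Example 4.1, with $n\to\infty$ and $m/n\to\infty$, but let $\alpha=1$. Up to an additive constant,

$$\ell=\log(1-|v|^2)+\frac{|y-Y^{\mathsf T}v|^2}{1-|v|^2}.$$

The likelihood equations are

$$Y(Y^{\mathsf T}v-y)+\lambda v=0,\qquad\lambda=\frac{|y-Y^{\mathsf T}v|^2}{1-|v|^2}-1.$$

With probability tending to 1, we have $Y^{\mathsf T}Y\ge(m/2n)I$ and $|y|^2\le2$. For $\lambda\in[-1,0]$, the first equation is then solved by $v_\lambda=Y(Y^{\mathsf T}Y+\lambda I)^{-1}y$. Uniformly in $\lambda$, both $|v_\lambda|^2$ and $|y-Y^{\mathsf T}v_\lambda|$ are $O(n/m)$.

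Substituting $v_\lambda$ in the second equation defines a continuous map of $[-1,0]$ into itself. A fixed point gives a stationary point of the likelihood with squared error $O(n/m)$. By Corollary 3.1, with probability tending to 1 it is not a local maximum.

Thus interpolation can produce an accurate stationary point on either side of our dichotomy. For $-1<\alpha\le-1/2$, convexity makes any stationary point the sieve estimator. For $1/2\le\alpha\le1$, Lemma 3.1 shows that at a local maximum the score must respond to the data in all $m$ directions, and this prevents the maximum from concentrating.

## 6. Conclusion

Whether the rate $m=o(n)$ can be improved depends on the coordinates in which the sieve is linear. In the covariance, its square root or its inverse, no choice of subspaces improves it, even at a single true covariance. In the inverse square root, a suitable ordering of the coordinate matrices permits any rate of growth and also removes assumption (C).

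Our results cover $1/2\le|\alpha|\le1$. We have not treated the other powers or the matrix logarithm, for which the operator convexity arguments above do not apply as they stand. The lower bound of Corollary 3.1 also stops increasing at $m=n$. We do not know whether, for sieves containing the true covariance, the error of a global maximizer must diverge when $m/n\to\infty$ and $1/2\le\alpha\le1$.
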